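# Lower bounds for pruning a classification tree on the data that grew it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel (2002) showed that a classification tree in $\mathbb R^d$ can be pruned, on the $n$ observations used to grow it, so that its expected risk exceeds that of the best $k$-node subtree by $O(\sqrt{kd\log n/n})$. With independent pruning data the excess is $O(\sqrt{k/n})$. This paper gives lower bounds on the worst case excess when the data are reused. They hold for every pruning procedure, including procedures designed for the growing algorithm at hand.

For the fully grown Gini tree of CART, with ties broken by coordinate order, the excess is at least of order $\sqrt{k\log d/n}$ when $d\ge C\log^6n$ and $n/k\ge C\log^6(dn)$. For the greedy tree whose splits bisect pairs of sample points, its exact order is $\sqrt{k\log n/n}$ when $n$ is large, $3\le k\le n^{1-\delta}$ and $d\ge 2n^3$. For the least favorable growing algorithm with hyperplane splits, its exact order is $\min\{1,\sqrt{kd\log k/n}\}$ when $d\ge4$ and $7\le k\le n$.

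**Key words and phrases:** Classification trees, pruning, greedy growing, minimax lower bounds, selection bias.

## 1 Introduction

Let $D_n$ consist of $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ with unknown distribution $P$, and let $R(\phi)=\mathbb P\{\phi(X)\ne Y\}$ be the risk of a rule $\phi$. Methods such as CART [2] use $D_n$ twice. They first grow a large tree $T_n$, and then decide which part of it to keep. The second step is judged by its *regret*, the expected amount by which the selected subtree is worse than the best subtree of $T_n$ with at most $k$ nodes.

Nobel [13] bounded the regret of a scheme whose penalty grows like the square root of the size of a subtree. His bound is larger by a factor $\sqrt{d\log n}$ when the growing data are reused than when they are replaced by an independent sample. The factor comes from a deviation inequality that is uniform over all $k$-node trees.

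It is not evident that any such factor is needed. The initial tree has at most $4^k$ labeled subtrees with $k$ nodes, whatever the dimension. Their empirical risks are biased, but the bias is caused by a known algorithm acting on known data. One might hope to estimate it, for instance by resampling or by permuting labels, and then subtract it.

It is shown here that in the worst case no such correction exists. Theorems 1 and 2 establish this for two greedy growing algorithms, each run to completion, in sufficiently high dimension. For both, reuse of the data costs an unbounded factor even when the competing subtree has only one split. Theorem 3 considers all growing algorithms, as does [13]. It shows that for $d\ge4$ and $7\le k\le n$, the only possible improvement in the order of Nobel's bound is to replace $\log n$ by $\log k$. The results are minimax statements, in which the unfavorable distributions depend on $n$ and $k$.

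### 1.1 Outline

Section 2 defines the growing algorithms and the minimax regret. Section 3 gives the bounds for greedy trees and compares them with earlier work. Arbitrary growing algorithms are treated in Section 4. Section 5 contains the proofs.

## 2 Preliminaries

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The convention of equal class probabilities in [13] is not needed for the upper bounds and is not imposed.

### 2.1 Trees and Growing Algorithms

As in [13], the nodes of a binary tree carry *test vectors* in $\mathbb R^d$, and a point descends from each internal node to the child with the nearer test vector. Any hyperplane split can be described in this way. The *cell* of a node is the set of points that reach it, and $|T|$ is the number of nodes of $T$. A *weak subtree* $T'\preceq T$ is a subtree with the same root and test vectors, and with arbitrary class labels.

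A *growing algorithm* is a map $G$ from data sets to trees. It has no access to $P$.

For a set $A$, let $N(A)$ be the number of observations in $A$, and let $S(A)$ be the sum of their values of $2Y-1$. The *gain* of splitting $A$ into $A'$ and $A''$ is

$$
g=\frac{S(A')^2}{N(A')}+\frac{S(A'')^2}{N(A'')}-\frac{S(A)^2}{N(A)}
=\frac{N(A')N(A'')}{N(A)}\left(\frac{S(A')}{N(A')}-\frac{S(A'')}{N(A'')}\right)^2. \tag{1}
$$

It is proportional to the decrease in Gini impurity. The second expression shows that $g\le4N(A')$.

A greedy algorithm divides each cell by a permitted split of largest gain, among those that leave observations on both sides. It stops at a cell only when the observations there all have the same label or all have the same covariate. Two such algorithms are considered.

* $G_{\rm cart}$ permits splits perpendicular to a coordinate axis, placed midway between consecutive sample values. Ties go to the smallest coordinate index, and then to the smallest threshold.
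* $G_{\rm pair}$ permits any two distinct sample covariates in the cell as test vectors of the children. Ties are broken by any fixed rule. Trees with splits of this form are known as comparison trees [8].

### 2.2 Minimax Regret

A *pruning procedure* for $G$ is any map, possibly randomized, that takes $D_n$ to a weak subtree $\hat T_n$ of $T_n=G(D_n)$. It may depend on $G$, $k$ and $n$. No limit is placed on its computations or on the size of $\hat T_n$. Penalized, cross-validated and bootstrap schemes are all included.

**Definition:** The minimax regret of $G$ at size $k$ is

$$
\mathcal R_{n,k}(G)=\inf_{\hat T_n}\ \sup_P\ \mathrm E\Big[R(\hat T_n)-\min_{T\preceq T_n,\ |T|\le k}R(T)\Big].
$$

## 3 Pruning Greedy Trees

In this notation, Theorem 1 of [13] has the following consequence.

**Theorem A** *For every $G$, complexity penalized pruning gives $\mathcal R_{n,k}(G)\le C\sqrt{kd\log n/n}$. If $n$ independent observations are used for pruning instead, regret at most $C\sqrt{k/n}$ is attainable.*

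Standard tools, namely chaining [1] and sample compression [11], sharpen the first bound as follows. The dimension bound behind part (b) is due to Leboeuf, LeBlanc and Marchand [10]. Write $\hat R_n$ for the empirical risk on $D_n$.

**Proposition 1** *Let $n\ge2$, and define $v_k$ by*

*(a) $v_k=kd\log(2k)$, for any $G$;*

*(b) $v_k=k\log(2kd)$, if the splits of $G$ are perpendicular to the axes;*

*(c) $v_k=k\log(2n)$, if the test vectors of $G$ are sample covariates.*

*For a suitable absolute constant $C_1$, any weak subtree minimizing $\hat R_n(T)+C_1\sqrt{v_{|T|}/n}$ has regret at most $C\sqrt{v_k/n}$ at every size $k$.*

The principal results of this section are the two lower bounds below. In both, $C_0$ is a sufficiently large absolute constant and $3\le k\le n$.

**Theorem 1** *If $d\ge C_0\log^6n$ and $n/k\ge C_0\log^6(dn)$, then*

$$
c\sqrt{\frac{k\log d}{n}}\ \le\ \mathcal R_{n,k}(G_{\rm cart})\ \le\ C\sqrt{\frac{k\log(kd)}{n}} .
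$$

**Theorem 2** *If $d\ge2n^3$ and $n/k\ge C_0\log^6n$, then*

$$
c\sqrt{\frac{k\log(n/k)}{n}}\ \le\ \mathcal R_{n,k}(G_{\rm pair})\ \le\ C\sqrt{\frac{k\log n}{n}} .
$$

Fix $\delta>0$. The bounds of Theorem 1 have the same order when $d\ge k^\delta$, and those of Theorem 2 have the same order when $k\le n^{1-\delta}$. In these ranges a square root penalty with an explicit weight is minimax, up to a constant, among all pruning procedures.

**Remark:** The second bound of Theorem A uses only the independence of the tree and the pruning data, so $n'$ fresh observations give regret $C\sqrt{k/n'}$. Under the conditions of Theorem 1, therefore, $Cn/\log d$ fresh observations allow a smaller worst case regret than all $n$ growing observations.

The proofs arrange for the greedy search to choose among many weak features and a smaller number of stronger ones. The winner is either a weak feature with a very large favorable fluctuation or a stronger feature with a moderately large one. The two explanations have comparable posterior probabilities, and they call for opposite labels at one child. Thus the winner is known to be overrated, but the data do not reveal by how much. It must also be shown that the loss cannot be recovered deeper in the fully grown tree.

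Work following [13] has mainly concerned upper bounds and computation. Scott [15] showed that subadditive penalties select members of the CART pruning sequence. Gey [6] obtained bounds under a margin condition, again with an additional logarithm when the data are reused. Gey and Mary-Huard [7] derived penalties containing $\log d$ to account for variable selection.

The classical lower bounds [4] do not imply Theorems 1 and 2, because they compare a rule with the best member of a whole class. The same is true of the closest result for Theorem 2, due to Hanneke and Kontorovich [9]. They showed that the logarithm in agnostic compression bounds is necessary for specially constructed compression schemes, when one competes with every rule that can be reconstructed from the sample. Here the procedure is handed the tree and competes only with its subtrees. When $k=3$ there are just four competing rules.

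The bias of a selected maximum is a familiar subject; see Russo and Zou [14]. The idea of proving lower bounds through posterior uncertainty about a selected quantity appears in the work on adaptive data analysis of Elder [5] and of Wang, Lei and Fienberg [16]. There the selection rule is designed by an adversary. In Theorems 1 and 2 it is the Gini criterion.

## 4 Arbitrary Growing Algorithms

Theorem A holds for every growing algorithm, so its sharpness is a question about $\sup_G\mathcal R_{n,k}(G)$. The answer uses the following result of Csikós, Mustafa and Kupavskii [3]. For bounded $j$ it is the elementary bound for one halfspace.

**Theorem B** *For $d\ge4$ and $j\ge1$, unions of $j$ halfspaces shatter some set of at least $c\,dj\log(2j)$ points in $\mathbb R^d$.*

**Theorem 3** *If $d\ge4$ and $7\le k\le n$, then*

$$
c\min\left\{1,\sqrt{\frac{kd\log k}{n}}\right\}\ \le\ \sup_G\mathcal R_{n,k}(G)\ \le\ C\min\left\{1,\sqrt{\frac{kd\log k}{n}}\right\}.
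$$

*The lower bound is attained by a deterministic $G$, depending on $n$, $k$ and $d$, whose trees have at most $k$ nodes.*

Thus labeling one given $k$-node tree can be as hard, in order of regret, as competing with all $k$-node trees. Since $k_n\log k_n=o(n)$ is equivalent to $k_n=o(n/\log n)$, the theorem has an immediate corollary.

**Corollary 1** *Fix $d\ge4$ and let $7\le k_n\le n$. Then $\sup_G\mathcal R_{n,k_n}(G)\to0$ if and only if $k_n=o(n/\log n)$.*

This is the size condition in Corollary 1 of [13]. No pruning procedure can relax it while retaining a guarantee that is uniform in $P$.

The growing algorithm of Theorem 3 is artificial. It uses additive secret sharing to extract from the data two candidate labelings, one of which is correct. Elder [5] used coding constructions to split a posterior between two hypotheses. Nissim, Stemmer and Tsfadia [12] used cryptography to give an uninformed analyst the power of an informed one. The minimax regret of greedy growing over all hyperplanes is not determined here.

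## 5 Derivations

### 5.1 Proof of Proposition 1

Let $Z_k$ be the largest value of $|\hat R_n(T)-R(T)|$ over $T\preceq T_n$ with $|T|=k$, and put $p_k=C_1\sqrt{v_k/n}$. For $C_1$ large enough,

$$
\mathbb P\{Z_k>p_k+t\}\le2e^{-k-nt^2},\qquad t>0. \tag{2}
$$

To see this in case (a), note that $k$-node trees induce at most $4^k(eN/(d+1))^{k(d+1)}$ labelings of $N>d$ points. In case (b) they induce at most $4^k(2d(N+1))^k$ labelings. In either case their VC dimension is at most $Cv_k$. The expected uniform deviation is then at most $C\sqrt{v_k/n}$ (see [1]), and the bounded difference inequality gives (2).

In case (c), one may assume $k\le n$. Fix the shape of the subtree, its labels, and the indices of the observations serving as test vectors. There are at most $(4n)^k$ choices. These observations contribute at most $k/n$ to the deviation, and the others are independent of the resulting rule. Hoeffding's inequality and a union bound give (2).

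By (2), the variable $Z=\max_k(Z_k-p_k)_+$ has mean at most $C/\sqrt n$. For every $T\preceq T_n$,

$$
R(\hat T_n)\le\hat R_n(\hat T_n)+p_{|\hat T_n|}+Z\le\hat R_n(T)+p_{|T|}+Z\le R(T)+2p_{|T|}+2Z .
$$

This proves the proposition, and with it the upper bounds in Theorems 1–3. $\square$

### 5.2 A Prior for Theorems 1 and 2

Put $K=\lfloor(k+1)/4\rfloor$ and $m=n/K$, so that $n/k\le m\le6n/k$. The model has $M$ *active* features and $M'$ *idle* features.

* For Theorem 1, let $M=\lfloor d^{1/20}\rfloor$, $M'=d-1-M$ and $\ell=\log(dn)$.
* For Theorem 2, let $M=\lfloor\sqrt m\rfloor$, $M'=0$ and $\ell=\log n$.

In both cases $m\ge C_0\ell^6$, and $m$ and $M$ tend to infinity with $C_0$. In Sections 5.2–5.5, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in everything else.

Define $h$, $\Delta$ and $\rho$ by

$$
he^{2h^2}=M,\qquad \Delta=\frac{h}{\sqrt{5m/6}},\qquad \rho=m^{2/3}.
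$$

Then $\frac13\log M\le h^2\le\ell\le m^{1/6}$. Hence $\Delta=O(m^{-5/12})$, and

$$
\Delta^2\rho,\qquad \Delta^4m,\qquad m\Delta/\rho,\qquad \Delta\rho^2/m\qquad\text{are all }o(1). \tag{3}
$$

Since $\Delta\ge c\sqrt{k\log M/n}$, it suffices to find a prior under which every pruning procedure has average regret at least $c\Delta$.

**Parameters.** For $i\le K$ and $j\le M$, let $t_{ij}$ be independent. Each equals $2\Delta$ with probability $\pi=e^{-3h^2/2}$, and equals $\Delta$ otherwise.

**Observations.** Choose a *block* $i$ uniformly from $\{1,\dots,K\}$. Independently choose one of three equally likely *kinds*. Generate a sign $y$ and features $\xi_j\in\{-1,1\}$ as follows.

* *Pure:* $y=-1$, all active features equal $-1$, and all idle features equal $1$.
* *Neutral:* $y$ is a fair sign, and all features equal $1$.
* *Mixed:* $\mathbb P\{y=1\}=\frac12-\Delta$. Given $y$, the features are independent. Idle features are fair signs, and active feature $j$ has law
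$$
\mathbb P\{\xi_j=e\mid y\}=\frac{\exp(t_{ij}w(y)e)}{2\cosh(t_{ij}w(y))},\qquad w(1)=2,\quad w(-1)=-1 .
$$

The class label is given by $2Y-1=(-1)^iy$. The pruning procedure is also told the kind of every observation, which can only help it. Below, "the data" include this information and any randomization used by the procedure.

**Covariates for Theorem 1.** The vector $X$ lists the block, then the idle features, then the active features.

**Covariates for Theorem 2.** Each observation receives a *tag* $\tau$, drawn uniformly from a set that depends only on its block and kind. In block $i$ the pure tags are $b_{i1},\dots,b_{iM}$, and the neutral tags are $a_{i1},\dots,a_{iM},l_i,r_i$. Mixed observations use a common set of $n^3$ further tags. The tags $a_{ij}$ and $b_{ij}$ are called *partners*, as are $r_i$ and $l_{i+1}$.

Let $\mathbf 1$ be the all-ones vector in $\mathbb R^M$, and put $f_j=\mathbf 1+(M+1)e_j$. Set $\varphi=f_j$ for tag $a_{ij}$, $\varphi=-f_j$ for tag $b_{ij}$, $\varphi=\mathbf 1$ for tags $l_i$ and $r_i$, and $\varphi=\xi$ for a mixed observation. Let $\kappa$ be the diameter of the set of possible values of $(i,\varphi)$.

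Choose weights $\lambda_\tau>0$ that are equal for partners, and whose squares differ by more than $\kappa^2$ for any two distinct tags that are not partners. With one new unit vector $e_\tau$ for each tag, put

$$
X=(i,\ \varphi,\ \lambda_\tau e_\tau).
$$

This uses at most $2n^3$ coordinates. Any remaining coordinates are zero.

**Lemma 1** *Consider the split defined by two possible values of $X$ with different tags.*

*(a) If the tags are $a_{ij}$ and $b_{ij}$, it divides the support according to $\xi_j$.*

*(b) If they are $r_i$ and $l_{i+1}$, it separates blocks $1,\dots,i$ from the others.*

*(c) If they are not partners, then all support points on one side carry the tag of that side's test vector.*

**Proof:** For points with different tags $\tau$ and $\tau'$, the squared distance is the squared distance in $(i,\varphi)$ plus $\lambda_\tau^2+\lambda_{\tau'}^2$. For partners the weights cancel from the comparison. Part (b) follows, and (a) follows because $\langle\varphi,f_j\rangle$ always has the sign of $\xi_j$. In (c), every point that does not share the tag of larger weight is nearer to the other test vector. $\square$

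### 5.3 The First Splits

Consider the sets $A$ formed by $u\ge1$ consecutive blocks, possibly intersected with one condition $\xi_j=e$. Let $N^\circ(A)$ and $S^\circ(A)$ be the expectations of $N(A)$ and $S(A)$ in the model with $\Delta=0$. Within a given block, let $N_+$ and $N_-$ count the mixed observations with $y=1$ and $y=-1$.

Let $\mathcal E$ be the event that, for all such sets and all blocks,

$$
|N(A)-N^\circ(A)|\le\rho u,\qquad |S(A)-S^\circ(A)|\le\rho\sqrt u,\qquad |N_\pm-m/6|\le\rho . \tag{4}
$$

For Theorem 2, require also that the mixed observations have distinct tags, and that every pure or neutral tag occurs between $1$ and $m/M$ times. The event $\mathcal E$ is determined by the data.

**Lemma 2** $\mathbb P(\mathcal E^c)\le1/n$.

**Proof:** Given the parameters, $N(A)$ and $S(A)$ are sums of independent variables bounded by one, with total variance at most $mu$. By Bernstein's inequality, each is within $\rho\sqrt u/3$ of its conditional mean except with probability $2e^{-c\rho^2/m}$.

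Each conditional mean differs from its value at $\Delta=0$ by a sum of $u$ terms, one for each block. These terms are independent under the prior and are bounded by $Cm\Delta=o(\rho)$. This suffices for $N(A)$, and the same argument applies to $N_\pm$.

For $S(A)$, the prior means of the terms have equal magnitude and alternate in sign, so their sum is $o(\rho)$. By Hoeffding's inequality, the centered sum exceeds $\rho\sqrt u/3$ in absolute value with probability at most

$$
2\exp\{-c\rho^2/(m\Delta)^2\}\le2\exp\{-cm^{1/3}/\ell\}\le2\exp\{-cC_0^{1/3}\ell\}.
$$

There are at most $e^{C\ell}$ sets, so (4) fails with probability at most $1/(4n)$.

In Theorem 2, two mixed tags coincide with probability at most $1/(2n)$. There are at most $4n$ other tags, each with expected count between $c\sqrt m$ and $m/(3M)$. Chernoff's bound shows that the condition on their counts fails with probability at most $8ne^{-c\sqrt m}\le1/(4n)$. $\square$

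For a given block and an active feature $j$, define

$$
W_j=\sum w(y)\xi_j,\qquad U_j=\Delta W_j-3h^2,
$$

where the sum is over the mixed observations in the block.

**Lemma 3** *On $\mathcal E$, the greedy tree first separates the $K$ blocks, using $K-1$ splits. It then splits each block on an active feature $J$ satisfying $U_J\ge\max_jU_j-o(1)$.*

**Proof:** Only pure observations contribute to $S^\circ$, and their labels alternate from block to block. Thus $|S^\circ(A)|\le m/3$. Also $N^\circ(A)\ge mu/6$. Writing

$$
\frac{S^2}{N}=m\,\frac{\big(S/(m\sqrt u)\big)^2}{N/(mu)},
$$

one sees from (4) that replacing $(N,S)$ by $(N^\circ,S^\circ)$ changes $S^2/N$ by $o(m)$. For a cell made of $u$ consecutive blocks, the values of $g/m$ are therefore as follows, up to $o(1)$.

| Split | $u$ even | $u$ odd |
|---|---|---|
| removal of an end block ($u\ge2$) | $u/(9(u-1))$ | $(u-1)/(9u)$ |
| active feature | $0$ | $1/(9u)$ |
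| idle feature | $0$ | $1/(45u)$ |

In Theorem 2, the splits between blocks and the splits on active features are all available, because every pure and neutral tag occurs in the sample. Every other available split has gain at most $4m/M=o(m)$, by Lemma 1(c) and (1).

If $u\ge2$, the first row of the table is at least $2/27$ and the other rows are at most $1/27$. Some split between blocks is therefore chosen. If $u=1$, an active feature is chosen.

It remains to compare the active features within one block. As the gain is unchanged when the labels are reversed, compute $S$ from $y$. The values of $(N^\circ,S^\circ)$ on the sides $\xi_j=1$ and $\xi_j=-1$ are $(m/2,0)$ and $(m/2,-m/3)$. The gradients of $S^2/N$ at these points are $(0,0)$ and $(-4/9,-4/3)$, and its second derivatives nearby are $O(1/m)$. Hence the gain of feature $j$ is

$$
g_j=\text{const}-\sum_{\xi_j=-1}\Big(\frac49+\frac43y\Big)+O(\rho^2/m)
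=\text{const}+\frac49W_j+O(\rho^2/m).
$$

Here the constants do not depend on $j$, and the identity $\frac49+\frac43y=\frac89w(y)$ has been used. Multiply by $\Delta$ and apply (3). $\square$

The next lemma shows that, with probability bounded away from zero, the largest score falls where the two parameter values are hard to tell apart.

**Lemma 4** *Fix a block $i$. Condition on the blocks, kinds and labels of all observations, and suppose that $|N_\pm-m/6|\le\rho$.*

*(a) Given all the data, the odds of $t_{ij}=2\Delta$ against $t_{ij}=\Delta$ are $(1+o(1))e^{U_j}$.*

*(b) The event $0\le\max_jU_j<1$ has conditional probability at least $c$.*

**Proof:** Call the values of feature $j$ on the mixed observations of the block its *column*. Different pairs (parameter, column) are independent. With parameter $t$, the law $\mathbb P_t$ of a column has density $\exp\{tW_j-\Lambda(t)\}$ with respect to the uniform law, where

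$$
\Lambda(t)=N_+\log\cosh 2t+N_-\log\cosh t .
$$

By (3), $\Lambda(r\Delta)=r^2h^2/2+o(1)$ for $r=1,2,3$. Substituting $\Delta W_j=3h^2+U_j$ gives

$$
(1-\pi)\frac{d\mathbb P_\Delta}{d\mathbb P_{3\Delta}}=(1+o(1))\,e^{-2h^2-2U_j},\qquad
\pi\frac{d\mathbb P_{2\Delta}}{d\mathbb P_{3\Delta}}=(1+o(1))\,e^{-2h^2-U_j}. \tag{5}
$$

The ratio of these expressions gives (a).

Under $\mathbb P_{3\Delta}$, the variable $U_j$ has mean $\Delta\Lambda'(3\Delta)-3h^2=o(1)$ and variance $(1+o(1))h^2$. Its independent summands are bounded by $2\Delta$, so the error in the Berry–Esseen theorem is $O(\Delta/h)=o(1/h)$. Every unit interval thus has probability at most $C/h$, and $[0,1)$ has probability at least $c/h$.

Now use (5), sum over the unit intervals of $[0,\infty)$, and recall that $he^{2h^2}=M$. Under the prior,

$$
\mathbb P\{U_j\ge0\}\le C/M,\qquad \mathbb P\{0\le U_j<1\}\ge c/M .
$$

The event in (b) therefore has probability at least $M(c/M)(1-C/M)^{M-1}$, which is bounded away from zero. $\square$

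### 5.4 The Later Splits of CART

This subsection concerns only Theorem 1. The idle features serve to keep the active ones out of those parts of the tree where they could reduce the risk.

Fix a block, and let $\mathcal T$ be the greedy tree grown from its observations. On $\mathcal E$ this is a branch of $T_n$. Its cells are subcubes of the feature space.

Call a subcube *clean* if it fixes some active feature at $1$. A clean subcube contains no pure observations. Call a node *bad* if it is clean and is split on an active feature. Let $B$ be the union of the cells of the bad nodes, and let $\nu$ be the law of the features of a new mixed observation in the block.

**Lemma 5** $\mathrm E[\nu(B)I_{\mathcal E}]=o(1/M)$.

**Proof:** Condition on the parameters and on the blocks, kinds and labels of the observations. One may assume $4N_++N_-\le m$, since this holds on $\mathcal E$. Put

$$
H=\lceil2\log(dn)\rceil,\qquad \epsilon=\frac{4H\log(2d)}{d}.
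$$

The assumption on $d$ gives $H\le Cd^{1/6}$. There are at most $n$ nodes of depth $H$, and each has $\nu$-measure at most $0.6^H$. Nodes of depth $H$ or more thus contribute at most $1/d$ to $\nu(B)$.

Let $Q$ be a clean subcube. Extend any column $\zeta$ by the value $1$ on the neutral observations, and let $g_Q(\zeta)$ be the gain of the split it induces on the observations in $Q$. Set $g_Q(\zeta)=-\infty$ if one side is empty. Let $q_Q$ be the smallest value $q$ of $g_Q$ such that a uniform column satisfies $g_Q>q$ with probability at most $\epsilon$. A uniform column then satisfies $g_Q\ge q_Q$ with probability at least $\epsilon$.

Suppose that $Q$ fixes at most $H$ features. At least $d/2$ idle columns are not involved in its definition, and these are uniform and independent of $g_Q$. There are at most $(2d)^H$ such subcubes. Hence, outside an event of probability

$$
(2d)^He^{-\epsilon d/2}\le1/d,
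$$

every one of them has an idle feature with gain at least $q_Q$. As ties favor idle features, such a subcube can then be split on an active feature $j$ only if the column of $j$ has gain greater than $q_Q$.

Let $\mathcal T_j$ be the tree grown with feature $j$ deleted. A binary feature is used at most once on any path, so a node of $\mathcal T$ that is split on $j$ is also a node of $\mathcal T_j$. The tree $\mathcal T_j$, and the sets of observations in its cells, are independent of column $j$.

Under the uniform law, the density of column $j$ has second moment

$$
\prod\big(1+\tanh^2(t_{ij}w(y))\big)\le e^{4\Delta^2m}=e^{4.8h^2}\le M^{2.4}.
$$

By the Cauchy–Schwarz inequality, at each clean node $Q$ of $\mathcal T_j$ this column has gain greater than $q_Q$ with conditional probability at most $M^{1.2}\sqrt\epsilon$. The cells of any one depth have total $\nu$-measure at most one. Summing over $j$ and over the depths less than $H$,

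$$
M\,\mathrm E[\nu(B)I_{\mathcal E}]\le\frac{2M}{d}+M^{3.2}H\sqrt\epsilon\le Cd^{-0.09}\sqrt{\log d}=o(1).\qquad\square
$$

### 5.5 Proof of Theorems 1 and 2

Work on $\mathcal E$ and fix a block $i$. For a new observation, put

$$
\psi(Q)=\mathrm E[\,y\,I\{X\in Q\}\mid\text{block } i\,].
$$

A rule that predicts $y=1$ exactly on $Q$ has conditional risk $\mathbb P\{y=1\}-\psi(Q)$ in this block. Call $\psi(Q)$ its *advantage*. Pure points contribute nonpositively to $\psi$, and neutral points contribute zero.

Among mixed points, the log odds of $y=1$ are $-4\Delta+O(\Delta^2)$. Conditioning on an active feature $\xi_j$ adds $3t_{ij}\xi_j+O(\Delta^2)$. Conditioning on an idle feature or a tag adds nothing. Let $Q_\pm=\{\xi_J=\pm1\}$ be the children of the block, and write $\psi_+=\psi(Q_+)$. Three facts follow.

1. If $t_{iJ}=\Delta$ then $\psi_+=-(1+o(1))\Delta/12$. If $t_{iJ}=2\Delta$ then $\psi_+=(1+o(1))\Delta/6$.
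2. The mixed points of a subcube contribute nonpositively if it fixes at least one active feature at $-1$ and at most one at $1$.
3. In Theorem 1, every subcube satisfies $\psi(Q)\le CM\Delta\,\nu(Q)$.

The subtree that separates the blocks and splits each of them once has $4K-1\le k$ nodes. Suitably labeled, it has advantage $\max\{\psi_+,0\}$ in each block.

We claim that the advantage of $\hat T_n$ is at most

$$
\alpha\psi_++\varepsilon, \tag{6}
$$

where $\alpha\in[0,1]$ is determined by the data, and $\varepsilon\ge0$ satisfies $\mathrm E[\varepsilon I_{\mathcal E}]=o(\Delta)$. If the block lies within one leaf of $\hat T_n$, the advantage is nonpositive and one may take $\alpha=0$. Otherwise the two algorithms are treated separately.

*Theorem 1.* Consider the leaves that predict $y=1$. By fact 3, those strictly below a bad node contribute at most $\varepsilon=CM\Delta\,\nu(B)$ in total. Lemma 5 gives the required bound on $\varepsilon$.

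Every other leaf in $Q_-$ contributes nonpositively, by fact 2. Every other leaf in $Q_+$ is obtained from $Q_+$ by fixing some number $r$ of idle features, and contributes $2^{-r}\psi_+$. These leaves are disjoint, so the coefficients $2^{-r}$ sum to some $\alpha\le1$.

*Theorem 2.* Neither $Q_+$ nor $Q_-$ contains two partners. By Lemma 1(c), every later split cuts off only points carrying a tag that occurs in the sample. The mixed points of $Q_+$ with unobserved tags therefore lie in a single leaf. Their contribution is either zero or $\psi_+$ times the fraction of mixed tags that are unobserved.

The corresponding points of $Q_-$ also lie in a single leaf, and contribute nonpositively by fact 2. The remaining mixed points have probability at most $n^{-2}$. Thus (6) holds with $\varepsilon=n^{-2}$.

To finish both proofs, put $L=\max\{\psi_+,0\}-\alpha\psi_+$. By fact 1,

$$
L\ge\frac{\Delta}{13}\Big(\alpha I\{t_{iJ}=\Delta\}+(1-\alpha)I\{t_{iJ}=2\Delta\}\Big).
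$$

By Lemmas 2 and 4(b), the event $\mathcal E\cap\{0\le\max_jU_j<1\}$ has probability at least $c$. On this event, Lemmas 3 and 4(a) show that each value of $t_{iJ}$ has posterior probability at least $1/4$. Since $J$ and $\alpha$ are determined by the data, the conditional mean of $L$ is then at least $\Delta/52$. Consequently $\mathrm E[LI_{\mathcal E}]\ge c\Delta$.

Average over the blocks, and note that a difference of two risks is at least $-1$ on $\mathcal E^c$. The average regret is at least

$$
c\Delta-o(\Delta)-1/n .
$$

As $1/n=o(\Delta)$, this exceeds $c\Delta/2$ when $C_0$ is large. $\square$

### 5.6 Proof of Theorem 3

Let $j=\lfloor(k-1)/6\rfloor$. By Theorem B, unions of $j$ halfspaces shatter points $z_1,\dots,z_V$ with $V\ge c\,kd\log k$. For each subset of these points, fix $j$ halfspaces whose union picks it out and whose boundaries avoid all the points. Choose disjoint balls $B_v$ about the points $z_v$ that miss all these finitely many boundaries.

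An unordered pair $\{\theta,\theta'\}$ of vectors in $\{-1,1\}^V$, possibly equal, divides the indices into at most four classes on which both vectors are constant. Cut off three of the classes in turn, one halfspace at a time. This gives a tree $T\{\theta,\theta'\}$ with at most $6j+1\le k$ nodes. It can be labeled to agree with $\theta$, or to agree with $\theta'$. Each of its weak subtrees is constant on every ball.

**The prior.** Let $\gamma=\frac13\min\{1,\sqrt{V/n}\}$, and let $\theta$ be uniform on $\{-1,1\}^V$. Let $\mu_\theta$ be the law of a triple $\omega=(v,u,y)$, where $v$ and $u$ are independent and uniform on $\{1,\dots,V\}$ and $\{1,\dots,n^2\}$, and $y$ is a sign with conditional mean $\gamma\theta_v$.

Call a set $A$ of $n$ triples *admissible* if their values of $u$ are distinct. Let $\pi_A$ be the posterior law of $\theta$ after observing $A$ as a sample from $\mu_\theta$. Identify the unordered pairs of sign vectors with the elements of a cyclic group.

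Given $\theta$, do the following independently for each admissible $A$. Draw $\theta^A$ from $\pi_A$. Then draw group elements $\sigma(A,\omega)$, $\omega\in A$, called *shares*, uniformly subject to

$$
\sum_{\omega\in A}\sigma(A,\omega)=\{\theta,\theta^A\}. \tag{7}
$$

The *record* of $\omega$ consists of $\omega$ and the list of its shares $\sigma(A,\omega)$, $A\ni\omega$. Only finitely many records are possible. Assign distinct points of $\mathbb R^d$ to them in advance, using a point of $B_v$ when the triple begins with $v$.

The vector $\theta$ and the shares now define a distribution $P$. To sample from it, draw $\omega$ from $\mu_\theta$, let $X$ be the point assigned to its record, and let $Y=(1+y)/2$.

**The growing algorithm.** The algorithm $G$ reads the records from the covariates. If the triples $\omega_1,\dots,\omega_n$ form an admissible set $A$, it computes the sum (7) and returns the tree of the resulting pair. For any other data it returns the root. This rule does not depend on $P$. Since $|T_n|\le k$, the difference of risks in the definition of regret is never negative.

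**The regret.** The sample is admissible with probability at least $1/2$. This event is independent of $\theta$ and of the observed values of $(v,y)$. Suppose that it occurs, and let $A$ be the observed set.

For every admissible $A'\ne A$, at least one share of $A'$ is unobserved. The observed shares of these sets are therefore uniform, and independent of $\theta$ and of the shares of $A$. The shares of $A$ reveal only their sum. Given the triples, $\theta$ and $\theta^A$ are independent with common law $\pi_A$. It follows that, given all the data, $\theta$ is equally likely to be either member of the decoded pair.

The risk of $\hat T_n$ exceeds that of the labeling $\theta$ by $\gamma/V$ for each ball on which they differ. The conditional regret is thus at least

$$
\frac{\gamma}{2V}\,\#\{v:\theta_v\ne\theta^A_v\}. \tag{8}
$$

Let $p_v=\pi_A\{\theta_v=1\}$. Given the triples, $\theta_v\ne\theta_v^A$ with probability $2p_v(1-p_v)\ge\min\{p_v,1-p_v\}$. The mean of this minimum is the Bayes error for guessing $\theta_v$ from the triples.

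Changing only $\theta_v$ changes the law of the triples by a Kullback–Leibler divergence of

$$
\frac nV\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}{V}\le\frac13 .
$$

By Pinsker's inequality the Bayes error is at least $1/4$, even if the other coordinates of $\theta$ are known. Together with (8), this shows that every pruning procedure has average regret at least $\frac12\cdot\frac\gamma2\cdot\frac14=\gamma/16$. The lower bound follows from $V\ge c\,kd\log k$. $\square$
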